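# A multiplier-free proof of multiobjective second order symmetric duality with cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong duality theorem of Ahmad and Husain for Wolfe type multiobjective second order symmetric dual programs over closed convex cones. The assumptions are those used in their proof: a differentiable constraint, a nonsingular Hessian, linearly independent gradients and a condition on third derivatives. We take the value of the constraint as a variable, and two choices of direction then give dual feasibility and equality of the objectives. No Fritz John conditions are needed. Dual efficiency, for fixed weights, follows under second order invexity together with a cone condition at the feasible points. Two examples show that this condition cannot be confined to points of the cones, and that dual optimality can fail in the mixed integer extension.

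*Keywords:* Multiobjective programming; Symmetric duality; Cone constraints; Second order invexity

## 1. Introduction

A pair of programs is symmetric when dualizing the second returns the first. Dantzig et al. [3] constructed such pairs from a convex–concave kernel, and Bazaraa and Goode [2] replaced their orthants by convex cones. Gulati et al. [4] studied second order pairs over cones with a single objective. Yang et al. [10] and Gupta and Kailey [5] treated several objectives over orthants. Ahmad and Husain [1] combined the two settings, and their central result is the strong duality theorem [1, Theorem 2].

The proofs of that theorem and its variants known to us start from Fritz John type conditions. In [1], the conditions of Suneja et al. [9] are applied to the primal program, which produces four groups of multipliers. One must then prove that the multiplier of the objective is nonzero, identify it with the weight vector up to a factor, and recover the dual point from the multiplier of the constraint. Several of these steps are taken from [10].

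We avoid the multiplier system. The constraint is affine in the auxiliary variable $p$, with an invertible coefficient matrix, so its value can be prescribed freely. Feasible curves can therefore be written down explicitly. A direction orthogonal to the gradients of the objectives shows that $p=0$. A direction along which all the objectives change at the same rate gives dual feasibility and equality of values. Beyond calculus and linear algebra, we use only the identity $C^{**}=C$ for closed convex cones.

The underlying ideas have classical antecedents. Solving a stationarity constraint locally for some of the variables is an old device in converse duality; see Hanson [6]. Treating a partial gradient of the kernel as a variable is in the spirit of Rockafellar's description of symmetric duality by partial conjugates [7]. Our proof of weak duality is the usual one, as in [1], and is included for completeness.

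Section 2 fixes the notation. Section 3 proves weak, strong and converse duality. Section 4 examines the mixed integer programs of [1], and Section 5 concludes.

## 2. Notations and preliminaries

For vectors, $a<b$ means that $a_i<b_i$ for every $i$. We write $e=(1,\dots,1)^T\in R^k$.

**Definition 1.** A feasible point of a vector minimization problem is *weakly efficient* if no feasible point makes every objective smaller. It is *efficient* if no feasible point makes one objective smaller without making another larger. The inequalities are reversed for maximization.

**Definition 2.** The *polar* of a cone $C$ is $C^*=\{z: z^Tx\le 0\text{ for all }x\in C\}$.

The polar is a closed convex cone. If $C$ is a nonempty closed convex cone, then $C^{**}=C$ [8, Theorem 14.1].

**Definition 3** [1,4]**.** A twice differentiable real function $f$ is *second order invex* at $u$ with respect to $\eta$ if, for all $x$ in its domain and all $q$,
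$$f(x)-f(u)\ \ge\ \eta(x,u)^T\big[\nabla f(u)+\nabla^2f(u)q\big]-\tfrac12q^T\nabla^2f(u)q .$$

A convex quadratic function has this property with $\eta(x,u)=x-u$, because the two sides then differ by $\frac12(x-u-q)^T\nabla^2f\,(x-u-q)$.

Throughout, $C_1\subseteq R^n$ and $C_2\subseteq R^m$ are nonempty closed convex cones, contained in open sets $S_1$ and $S_2$. The kernel $K=(K_1,\dots,K_k):S_1\times S_2\to R^k$ is twice differentiable. For a weight vector $\lambda$ we put
$$L=\lambda^TK,\qquad g=\nabla_yL,\qquad H=\nabla_{yy}L .$$

## 3. Wolfe type second order symmetric duality

In this notation the programs of [1] are as follows.

$$
\begin{aligned}
\textbf{(WP)}\quad&\text{Minimize}&&F=K(x,y)-\big[y^Tz+\tfrac12p^TH(x,y)p\big]e\\
&\text{subject to}&&z:=g(x,y)+H(x,y)p\in C_2^*,\\
&&&x\in C_1,\quad\lambda>0,\quad\lambda^Te=1.\\[6pt]
\textbf{(WD)}\quad&\text{Maximize}&&G=K(u,v)-\big[u^Tr+\tfrac12q^T\nabla_{xx}L(u,v)q\big]e\\
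&\text{subject to}&&r:=\nabla_xL(u,v)+\nabla_{xx}L(u,v)q\in -C_1^*,\\
&&&v\in C_2,\quad\lambda>0,\quad\lambda^Te=1.
\end{aligned}
$$

**Theorem 1** (Weak duality). *Let $(x,y,\lambda,p)$ be feasible for (WP) and $(u,v,\lambda,q)$ for (WD). Suppose that $L(\cdot,v)$ is second order invex at $u$ with respect to $\eta_1$, that $-L(x,\cdot)$ is second order invex at $y$ with respect to $\eta_2$, and that*
$$\eta_1(x,u)+u\in C_1,\qquad \eta_2(v,y)+y\in C_2. \tag{1}$$
*Then $\lambda^TF\ge\lambda^TG$. In particular, $F_i\le G_i$ for all $i$ is possible only if $F=G$.*

**Proof.** Feasibility and (1) give $\eta_1^Tr\ge-u^Tr$ and $-\eta_2^Tz\ge y^Tz$. The two invexity inequalities therefore yield
$$
\begin{aligned}
L(x,v)-L(u,v)&\ge-u^Tr-\tfrac12q^T\nabla_{xx}L(u,v)q,\\
L(x,y)-L(x,v)&\ge y^Tz+\tfrac12p^TH(x,y)p .
\end{aligned}
$$
Since $\lambda^Te=1$, these say that $\lambda^TF\ge L(x,v)\ge\lambda^TG$. The last assertion follows from $\lambda>0$. □

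Strong duality involves third derivatives. At a feasible point $(\bar x,\bar y,\bar\lambda,\bar p)$, with $\lambda=\bar\lambda$, we need only the following smoothness.

**(S)** *$H$ is continuous at $(\bar x,\bar y)$, and $H\bar p$ is differentiable there.*

**Remark 1.** Condition (S) holds if $K$ is thrice differentiable. It is also implicit in [1], where the constraint function $z(x,y,p)$ is differentiated at the point in question. Indeed, if $z$ is differentiable there, so is $H\bar p=z(\cdot,\cdot,\bar p)-g$. Moreover, the identity $H(x,y)s=z(x,y,\bar p+s)-z(x,y,\bar p)$ gives $[H(x,y)-H(\bar x,\bar y)]s=o(\delta)$ uniformly for $|s|=\delta:=|(x-\bar x,y-\bar y)|$. Hence $H$ is continuous at $(\bar x,\bar y)$.

Under (S), set
$$w=\nabla_y(H\bar p)\,\bar p=\nabla_y(\bar p^TH\bar p),\qquad M=\operatorname{Span}\{\nabla_yK_1,\dots,\nabla_yK_k\},$$
both at $(\bar x,\bar y)$. The two expressions for $w$ agree because $\nabla_y(H\bar p)$ is the Hessian in $y$ of $\bar p^Tg$, and is therefore symmetric.

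**Theorem 2** (Strong duality). *Let $(\bar x,\bar y,\bar\lambda,\bar p)$ be a weakly efficient solution of (WP) satisfying (S), and fix $\lambda=\bar\lambda$ in (WD). Assume that, at $(\bar x,\bar y)$,*

1. *$H$ is nonsingular;*
2. *$\nabla_yK_1,\dots,\nabla_yK_k$ are linearly independent;*
3. *$w\notin M\setminus\{0\}$;*
4. *$\bar p\ne0$ implies $w\neq0$.*

*Then $\bar p=0$, the point $(\bar x,\bar y,\bar\lambda,\bar q=0)$ is feasible for (WD), and both objectives equal $K(\bar x,\bar y)$. If the hypotheses of Theorem 1 hold for all feasible solutions of the two programs with $\lambda=\bar\lambda$, this point is an efficient, hence weakly efficient, solution of (WD).*

**Proof.** Keep $\lambda=\bar\lambda$, and let $\bar z$ be the value of $z$ at the given solution. Functions written without arguments or a subscript $t$ are evaluated at $(\bar x,\bar y)$.

Take any $\xi\in C_1$, $\zeta\in C_2^*$ and $d\in R^m$. For small $t\ge0$ put
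$$x_t=\bar x+t(\xi-\bar x),\qquad y_t=\bar y+td,\qquad z_t=\bar z+t(\zeta-\bar z),\qquad p_t=H_t^{-1}(z_t-g_t),$$
where $g_t$ and $H_t$ are evaluated at $(x_t,y_t)$. By (S) and hypothesis 1, $H_t^{-1}$ exists and is bounded for small $t$. The point $(x_t,y_t,\bar\lambda,p_t)$ has constraint value $z_t$, so it is feasible by convexity of the cones.

By (S), $p_t-\bar p=H_t^{-1}(z_t-g_t-H_t\bar p)=O(t)$. Substitute
$$\tfrac12p_t^TH_tp_t=\bar p^T(z_t-g_t)-\tfrac12\bar p^TH_t\bar p+\tfrac12(p_t-\bar p)^TH_t(p_t-\bar p)$$
into the objective. Along the curve we obtain
$$F=K(x_t,y_t)-\big[y_t^Tz_t+\bar p^T(z_t-g_t)-\tfrac12\bar p^TH_t\bar p\big]e+O(t^2). \tag{2}$$
Let $D_i$ be the right derivative of its $i$th component at $t=0$. By weak efficiency, the numbers $D_i$ cannot all be negative.

*First direction.* Take $\xi=\bar x$ and $\zeta=\bar z$. Since $\bar z-H\bar p=g$, differentiating (2) gives
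$$D_i=d^T\big(\nabla_yK_i-g+\tfrac12w\big).$$
If $\bar p\ne0$, hypotheses 3 and 4 give $w\notin M$, so there is a $d\perp M$ with $d^Tw<0$. As $\nabla_yK_i-g\in M$, every $D_i$ is then negative, which is impossible. Hence $\bar p=0$ and $\bar z=g$.

*Second direction.* Now let $\xi$ and $\zeta$ be arbitrary. With $\bar p=0$, (2) gives
$$D_i=\big[(\xi-\bar x)^T\nabla_xK_i+d^T\nabla_yK_i\big]-d^Tg-\bar y^T(\zeta-\bar z).$$
By hypothesis 2, we can choose $d$ so that all $k$ brackets vanish. Their $\bar\lambda$-weighted sum then gives $-d^Tg=(\xi-\bar x)^T\nabla_xL$. All the $D_i$ are equal, so their common value is nonnegative:
$$(\xi-\bar x)^T\nabla_xL-\bar y^T(\zeta-\bar z)\ \ge\ 0\qquad\text{for all }\xi\in C_1,\ \zeta\in C_2^*. \tag{3}$$

Taking $\zeta=\bar z$ and $\xi=0,\,2\bar x$ in (3) gives $\bar x^T\nabla_xL=0$. Taking $\xi=\bar x$ and $\zeta=0,\,2\bar z$ gives $\bar y^T\bar z=0$. Thus (3) reads $\xi^T\nabla_xL\ge\bar y^T\zeta$. Putting $\zeta=0$ and $\xi=0$ in turn, we find
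$$-\nabla_xL\in C_1^*,\qquad \bar y\in C_2^{**}=C_2 .$$
So $(\bar x,\bar y,\bar\lambda,0)$ is feasible for (WD), and both objectives equal $K(\bar x,\bar y)$.

Finally, under the hypotheses of Theorem 1, every dual feasible point satisfies $\bar\lambda^TG\le\bar\lambda^TK(\bar x,\bar y)$. Our point attains this bound and $\bar\lambda>0$, so it is efficient. □

**Remark 2.** The same proof allows weaker hypotheses. One may replace $M$ by the span of the vectors $\nabla_yK_i-g$, and linear independence by affine independence. The first direction is chosen as before. For the second, choose $d$ to make the $k$ brackets equal. Their common value is then their weighted average $(\xi-\bar x)^T\nabla_xL+d^Tg$, and (3) follows again. In particular, hypotheses 2 and 3 are unnecessary when $k=1$.

**Remark 3.** We impose (1) at the feasible points being compared, which is how it is used in [1]. The display (7) of [1] states it only for $u\in C_1$ and $y\in C_2$, although the programs do not contain these constraints. On that narrower reading, our proof still gives efficiency among the dual feasible points with $u\in C_1$, since $\bar y\in C_2$. Optimality among all dual feasible points can then fail, as the following example shows.

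Let $k=1$, $C_1=C_2=R_+$, $S_1=(-1,\infty)$, $S_2=R$, and
$$K=f(x)-y-\tfrac12y^2,\qquad f(x)=(1+x)^{3/2}.$$
Take $\eta_2(v,y)=v-y$. Take $\eta_1(x,u)=-u$ if $x,u\ge0$, and $\eta_1(x,u)=-2(1+u)$ otherwise. Then (1) holds whenever the arguments lie in the cones.

Let $Q_u$ be the quadratic Taylor polynomial of $f$ at $u$. Maximizing over $q$ in Definition 3 shows that second order invexity of $f$ means $f(x)\ge Q_u(u+\eta_1)$. If $x,u\ge0$, this holds because $f'''<0$ gives $Q_u(0)\le f(0)\le f(x)$. Otherwise it holds because $Q_u(u+\eta_1)=-\frac12f(u)<0$.

Here $F=f(x)+\frac12(y+p)^2$. The origin solves (WP) with value $1$ and satisfies hypotheses 1–4. Yet $(u,v,q)=(-\frac12,0,\frac12)$ is dual feasible, with value $23\sqrt2/32>1$.

**Theorem 3** (Converse duality). *Let $(\bar u,\bar v,\bar\lambda,\bar q)$ be a weakly efficient solution of (WD), and fix $\lambda=\bar\lambda$ in (WP). Assume that (S) and hypotheses 1–4 hold at $(\bar u,\bar v)$, with derivatives in $x$ replacing those in $y$ and $\bar q$ replacing $\bar p$. Then $(\bar u,\bar v,\bar\lambda,\bar p=0)$ is feasible for (WP), and the objective values agree. If the hypotheses of Theorem 1 hold for all feasible solutions with $\lambda=\bar\lambda$, this point is efficient for (WP).*

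**Proof.** Apply Theorem 2 to the kernel $\tilde K(y,x)=-K(x,y)$, with the cones interchanged. This exchanges the two programs, up to the sign of their objectives, and preserves the hypotheses of Theorem 1. □

## 4. Wolfe type mixed integer second order symmetric duality

In [1], the variables are also split as $x=(x^1,x^2)$ and $y=(y^1,y^2)$, where $x^1\in U$ and $y^1\in V$ range over sets of integer vectors. The constraints and the bracketed terms of $F$ and $G$ are formed in the continuous variables $x^2,y^2$ only. The resulting programs are
$$\textbf{(WSP)}\quad\max_{x^1}\ \min_{x^2,\,y,\,\lambda,\,p}F,\qquad\qquad\textbf{(WSD)}\quad\min_{v^1}\ \max_{u,\,v^2,\,\lambda,\,q}G .$$

**Corollary 1.** *Let $(\bar x,\bar y,\bar\lambda,\bar p)$ be weakly efficient for the inner minimization of (WSP) at $x^1=\bar x^1$. If (S) and hypotheses 1–4 hold in the continuous variables, then $(\bar x,\bar y,\bar\lambda,\bar q=0)$ is feasible for (WSD), and the objective values at these two points agree.*

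**Proof.** Weak efficiency persists when $y^1$ is frozen at $\bar y^1$. Apply Theorem 2 to the kernel $K(\bar x^1,\cdot,\bar y^1,\cdot)$. □

**Remark 4.** Theorem 4 of [1] further asserts that this point solves (WSD), assuming separability in $x^1$ or $y^1$ and second order invexity. We do not prove that assertion. With invexity understood in the continuous variables, on which the functions $\eta_1,\eta_2$ of that theorem are defined, it fails already for $k=1$.

Let $y^1=s\in\{0,1\}$ be the only integer variable, so that separability in $x^1$ is trivial. Write $x\in R^3$ and $y\in R^2$ for the continuous variables, and take
$$C_1=\{x:\ x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\},\qquad C_2=R^2_+,$$
$$K=(1-s)\big[-\tfrac12-y_1-\tfrac12|y|^2\big]+s\big[x_2+y_1x_1-y_2(1+x_2)\big].$$
For each $s$, the kernel is affine in $x$ and concave quadratic in $y$. The invexity assumptions and (1) therefore hold with $\eta_1=x-u$ and $\eta_2=v-y$.

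For $s=0$ we have $F=-\frac12+\frac12|y+p|^2$. For $s=1$ the primal constraints force $x_1=x_2=0$, and $F=x_2=0$. Thus the origin, with $s=0$, solves (WSP) with value $-\frac12$. It satisfies hypotheses 1–4.

For $s=1$ the dual constraint says that $v_1\xi_1+(1-v_2)\xi_2\ge0$ for all $\xi\in C_1$. It holds for $v=(0,1)$, and testing it on $\xi=(t^2,t,1)$, $t\in R$, forces $v_2=1$. Since $G=-v_2$, the inner maximum is $-1<-\frac12$. So the origin does not solve (WSD).

## 5. Conclusion

Once the constraint value is used as a variable, the strong duality theorem of [1] follows from the single expansion (2), differentiated in two directions. Each hypothesis has one role. Nonsingularity provides the feasible curves, the third derivative conditions force $\bar p=0$, and independence of the gradients makes all the objectives change at the same rate. Second order invexity and condition (1) enter only in passing from dual feasibility to dual efficiency.
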